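\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{fact}[theorem]{Fact}
\newcommand{\eps}{\varepsilon}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cN}{\mathcal{N}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\Top}{Top}
\DeclareMathOperator{\poly}{poly}

\title{Robust Linear Regression without Moment Certificates\\ from About $\sqrt d$ Trusted Samples}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Suppose that an adversary corrupts an $\eps$-fraction of the data in a $d$-dimensional linear regression whose covariates have unknown covariance. The known efficient algorithms with dimension-free error below $\sigma\sqrt\eps$ need sum-of-squares certificates for the moments of the covariates. Moment bounds are believed to be hard to certify in general. We show that a few trusted samples, far too few to estimate the regression vector, can replace the certificates.
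\begin{itemize}
\item For \emph{every} well-conditioned covariate distribution with bounded fourth moments and every $\delta>0$, we obtain error $O_\delta(\sigma\eps^{3/4})$ in polynomial time from $d^{1/2+\delta}\poly(1/\eps)$ trusted and $d^{2-\Omega(\delta)}$ corrupted samples. With $\sqrt d\,\poly(\log d/\eps)$ trusted samples, the error grows by a factor $\sqrt{\log\log d}$.
\item For bounded $k$-th moments and fixed $\eps$, we obtain error $O(\sigma\eps^{1-1/k})$ from $d^{1+\delta}$ corrupted and $d^{1-\Omega(\delta/k^2)}$ trusted samples. The exponent of the running time does not depend on $k$.
\item With subquadratically many corrupted samples, the exponent $1/2$ is optimal for low-degree tests, even for Gaussian covariates.
\end{itemize}
Both algorithms also apply to robust mean estimation.
\end{abstract}

\section{Introduction}

\subsection{Background and Problem Definition}

Diakonikolas, Kong and Stewart~\cite{DKS19} discovered that not knowing the covariance makes robust regression computationally harder. For Gaussian covariates with known covariance, they reach error $\tilde O(\sigma\eps)$ from $\tilde O(d/\eps^2)$ samples. If the covariance is only known up to a factor of two, their Statistical Query bound indicates that error $o(\sigma\sqrt\eps)$ takes about $d^2$ samples. The outliers can hide in a direction where the first three moments look correct, so the algorithm has to work with fourth moments.

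Beyond Gaussians, no polynomial sample size is known to suffice. Finding a direction with a large fourth moment is the $2\to4$ norm problem, which is conjectured to be intractable~\cite{BBH12}. Efficient algorithms therefore assume that the moment bounds of the covariates have low-degree sum-of-squares proofs~\cite{KKM18,BP21}.

The remedy in~\cite{DKS19} is a supply of unlabeled examples, which are statistically unnecessary but computationally useful. We ask whether another such resource can remove the need for certificates. We consider a small set of samples known to be uncorrupted, as in the semi-verified model of Charikar, Steinhardt and Valiant~\cite{CSV17}.

\begin{definition}\label{def:model}
Fix an even $k\ge4$ and $K\ge1$. A \emph{clean sample} is a pair $(X,y)\in\R^d\times\R$ with $y=\beta\cdot X+\eta$, where $\eta\sim\cN(0,\sigma^2)$ is independent of $X$ and
\[
\tfrac12I\preceq\E[XX^T]\preceq I,\qquad \E|a\cdot X|^k\le K^k\quad\text{for all unit vectors }a .
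\]
The distribution of $X$, the vector $\beta$ and $\sigma>0$ are unknown, except for a bound $\|\beta\|\le B\sigma$ with $B\ge1$. An adversary inspects $n$ independent clean samples and replaces up to $\eps n$ of them arbitrarily. The algorithm receives these \emph{corrupted samples} and $m$ further independent clean samples, the \emph{trusted samples}, which the adversary has not seen.
\end{definition}

Constants may depend on $k$ and $K$, and $\eps$ is below a small constant. We put $\Lambda=C\log(dB)/\eps$ for a sufficiently large constant $C$. Our theorems have an integer parameter $R\ge\Lambda$, whose exponents we have not optimized.

\subsection{Our Results and Techniques}

\subsubsection{Robust Learning Algorithms}

Used alone, the trusted samples give a nontrivial estimate only when $m=\Omega(d)$. Our first result needs polynomially fewer, for every number of moments.

\begin{theorem}[Basic Algorithm]\label{thm:basic}
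Let $\Lambda\le R\le d^{1/(150k)}$. There is an algorithm that uses $n=dR^{25k^2}$ corrupted samples and at most $d/R$ trusted samples, and with probability at least $0.9$ outputs $\widehat\beta$ with $\|\widehat\beta-\beta\|=O(\sigma\eps^{1-1/k})$. Its running time is polynomial in $n$, with an exponent independent of $k$.
\end{theorem}

Our main result lowers the number of trusted samples to about $\sqrt d$ under the standard fourth moment assumption.

\begin{theorem}[Main Algorithm]\label{thm:main}
Let $k=4$ and $R\ge\Lambda$. Suppose that $\alpha=\eps^{3/4}\sqrt{\log(2+\log d/\log R)}$ is below a small constant. There is an algorithm that uses $n=\lceil d^2/R\rceil$ corrupted samples and at most $\sqrt d\,R^{160}$ trusted samples, runs in time $\poly(d,R)$, and with probability at least $0.9$ outputs $\widehat\beta$ with $\|\widehat\beta-\beta\|=O(\sigma\alpha)$.
\end{theorem}

The choices $R\approx\Lambda d^{\delta/160}$ and $R\approx\Lambda$ give the bounds in the abstract, where factors of $\log B$ were suppressed.

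\paragraph{Intuition behind the Algorithms.}
We reduce regression to estimating a mean $\mu$. Let $\widehat\mu$ be the mean of the corrupted points after standard filtering, and let $s$ be the direction of $\mu-\widehat\mu$. If the error is large, the points have heavy tails along $s$. This is the only direction that matters, and trusted samples give unbiased estimates $g=s+z$ of it. We call these \emph{hints}.

The noise in a hint has length about $\sqrt{d/m}\gg1$. However, its effects on two data points $x,x'$ have covariance about $x\cdot x'/m$, and typically $|x\cdot x'|\approx\sqrt d$. So for $m\gg\sqrt d$ we can hope that the noise averages out over the data. For independent hints $g,g'$, the average of $(g\cdot x)(g'\cdot x)xx^T$ is an unbiased estimate of
\[
M=\E[(s\cdot x)^2xx^T],
\]
and the top eigenspace of $M$ is correlated with $s$.

There are two obstacles. First, $M$ cannot be estimated in operator norm. For standard Gaussian data $M=I+2ss^T$, so such an estimate would recover $s$ from the hints alone. One could subtract the Gaussian moment tensor in that case, but in general there is no certified tensor to subtract. Second, tiny groups of distant outliers can dominate $M$. Removing them one at a time takes polynomially many rounds, each with fresh trusted samples.

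The basic algorithm estimates the vector $Ms$ instead. It cancels the leading noise term with a spectrally clipped estimate of $M$, which introduces only a small bias. It limits the number of rounds by truncating the data along $s$, and this is what costs $d^{1-\delta}$ trusted samples.

The main algorithm avoids truncation. It writes the fourth moment tensor as $\sum_jA_j\otimes A_j$ and collects the vectors $A_js$ with $\|A_j\|_F^2\ge\sqrt d$ in a matrix $W$. Although $WW^T$ cannot be estimated, a suitable upper bound on $W^TW$ can be, one block at a time. This identifies a subspace outside which $W$ has moderate norm and $M-2WW^T$ can be estimated. A short iteration then deals with $WW^T$. We end with a subspace of dimension $d/R$ outside which $\widehat\mu$ is accurate, and we recurse inside it.

\subsubsection{Low-Degree Lower Bound}

Below $\sqrt d$ trusted samples, the quadratic barrier of~\cite{DKS19} persists.

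\begin{theorem}[Informal version of Theorem~\ref{thm:lb}]
Fix $\eps,\delta>0$. With $d^{1/2-\delta}$ trusted and $d^{2-\delta}$ corrupted samples, polynomials of degree $d^{\Omega(\delta)}$ cannot distinguish $\beta=0$ from $\|\beta\|=\Omega(\sigma\sqrt\eps)$, even for Gaussian covariates.
\end{theorem}

We do not prove that $\sqrt d$ trusted samples are necessary when $n\gg d^2$. We also leave open whether they suffice for error $O(\sigma\eps^{1-1/k})$ when $k>4$.

\subsection{Comparison to Prior Work}

Under the assumptions of Definition~\ref{def:model} and without trusted samples, the best dimension-free error known in polynomial time is $O(\sigma\sqrt\eps)$~\cite{CAT20,PJL25}. The rate $\sigma\eps^{1-1/k}$ was obtained for known covariance in~\cite{PJL25}, and for certifiable moments in~\cite{BP21}, with a sample exponent that grows with $k$. Subgaussian distributions are certifiable~\cite{DHPT25}. The dependence of the Gaussian problem on the condition number is studied in~\cite{ABCS26}.

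For mean estimation, Hopkins and Li~\cite{HL19} showed that natural ways of improving on $\sqrt\eps$ under moment bounds alone would refute the Small-Set Expansion Hypothesis. Hopkins and Tiegel~\cite{HT26} recently obtained error $O(\eps^{3/4}d^{1/8})$ under fourth moments. Our algorithms remove the factor $d^{1/8}$. This does not conflict with the hardness results, since we use trusted samples and never certify a moment bound.

The question of whether verified data can help computationally was raised in~\cite{CSV17}, where such data selects an answer from a list; see also~\cite{MV18}. Montanari and Richard~\cite{MR14} showed that weak side information helps in tensor PCA with Gaussian noise. Our tensors are worst-case. The scale $\sqrt d$ also appears in the subexponential algorithm of~\cite{BKS17} for the best separable state problem. We borrow the filter from~\cite{DKK16} and recursion on a subspace from~\cite{LRV16}. Lemma~\ref{lem:matrix} combines spectral truncation~\cite{Min18} with recursive preconditioning~\cite{KLSU19}. The lower bound combines the conditional moment matching of~\cite{DKS19} with a standard low-degree calculation~\cite{KWB19,MW21}.

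\subsection{Structure of this Paper}

Section~\ref{sec:alg} presents the algorithms and Section~\ref{sec:lb} the lower bound. The appendices contain the remaining proofs.

\section{Robust Algorithms for Linear Regression}\label{sec:alg}

\subsection{Notation}

We write $\|\cdot\|$ for the Euclidean and operator norms, $\|\cdot\|_F$ for the Frobenius norm, and $P_U$ for the orthogonal projector onto $U$. For a symmetric matrix $A$, its positive part is $A_+$, and $\Top(A,t)$ is the span of its eigenvectors with eigenvalue above $t$.

For points $x_1,\dots,x_n$ and weights $w\in[0,1]^n$, let $\E_w f=\frac1n\sum_iw_if(x_i)$. A set of indices is identified with its indicator vector. The \emph{mass} of $w$ is $\E_w1$, and $w$ is \emph{dense} if its mass is at least $1-10\eps$. Put
\[
\rho=\eps^{1-1/k},\qquad \varphi_L(t)=t^2\min(|t|,L)^{k-2}.
\]
We ignore numerical precision in eigendecompositions and convex programs. Every estimate uses fresh trusted samples, and an algorithm aborts if it exceeds its sample budget.

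\subsection{Reduction to Locating the Error of a Mean}

For $b\in\R^d$, let $Z_b=\sgn(y-b\cdot X)X$ and $\mu_b=\E Z_b$. Gradient descent on the absolute loss gives the following reduction, proved in Appendix~\ref{app:good}.

\begin{lemma}\label{lem:reduce}
Let $\alpha\ge\eps$ be below a small constant. Suppose that for every $b$ we can estimate $\mu_b$ within $\alpha$, with probability at least $2/3$ over $m'\ge1$ fresh trusted samples. Then at most $R^2$ such calls and $R^2m'$ trusted samples give an estimate of $\beta$ within $O(\sigma\alpha)$, with probability at least $0.99$.
\end{lemma}

From now on, $Z$ is any random vector with mean $\mu$ such that $\E ZZ^T\preceq I$ and $\E|a\cdot Z|^k\le K^k$ for all unit $a$. The trusted samples are copies of $Z$. The corrupted points need only satisfy the following deterministic conditions, in which $C_0\ge1$ is a large constant.

\begin{definition}\label{def:good}
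Let $L\ge1$. Points $x_1,\dots,x_n$ are \emph{$L$-good} for $Z$ if there is a set $G$ of at least $(1-3\eps)n$ indices such that, for all unit $a$ and all $t\in\R$:
\begin{enumerate}
\item[(i)] $\big|\frac1n|\{i:a\cdot x_i>t\}|-\Pr[a\cdot Z>t]\big|\le2\eps$;
\item[(ii)] $\|x_i\|^2\le d/\eps$ for $i\in G$, and $\E_G\,\varphi_L(a\cdot x)\le C_0$.
\end{enumerate}
Each algorithm uses one further condition on the same set $G$:
\begin{enumerate}
\item[(iii)] $\|\E_G[x^{\otimes j}(x^{\otimes j})^T]\|\le\kappa_j:=R^k(d^{j/2}+d^j/n)$ for $3\le j\le k$;
\item[(iv)] $\E_G(a\cdot x)^4\le R^4$ for all unit $a$.
\end{enumerate}
\end{definition}

Since $t^2\le1+\varphi_L(t)$, condition (ii) implies $\E_G\,xx^T\preceq2C_0I$.

\begin{proposition}\label{prop:good}
Let $(X_i,y_i)$ be the corrupted samples. With probability at least $0.95$, the following holds for all $b$ simultaneously, with $x_i=\sgn(y_i-b\cdot X_i)X_i$ and $Z=Z_b$. In the setting of Theorem~\ref{thm:basic}, the points are $R^6$-good and satisfy (iii). In the setting of Theorem~\ref{thm:main} with $R^{300}\le d$, they are $d^{1/30}$-good and satisfy (iv).
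\end{proposition}

The proof is in Appendix~\ref{app:good}. Without the signs, it applies to corrupted samples of any $Z$ as above. Both theorems therefore hold for estimating $\mu$ as well, with $\sigma=B=1$.

The next lemma says that a large error forces a heavy tail in its own direction.

\begin{lemma}\label{lem:bias}
Suppose that the points are good, $w$ is dense and $u$ is a unit vector. Then there is a set $S$ of $O(\eps n)$ indices such that $|u\cdot(\mu-\E_wx)|\le O(\rho)+\E_w[1_S|u\cdot x|]$.
\end{lemma}
\begin{proof}
Let $t=\eps^{-1/k}$ and $S=\{i:|u\cdot x_i|>t\}$. By (i) and Markov's inequality, $|S|\le(K^k+4)\eps n$. Let $f$ clip its argument to $[-t,t]$. By (i) and density, $|\E_wf(u\cdot x)-\E f(u\cdot Z)|\le14\eps t=14\rho$. Clipping changes $\E[u\cdot Z]$ by at most $K^k/t^{k-1}=K^k\rho$, and it changes $\E_w[u\cdot x]$ by at most $\E_w[1_S|u\cdot x|]$.
\end{proof}

\paragraph{Filtering.}
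Let $f\ge0$ be a function known to satisfy $\E_w[1_Gf]\le t$. To \emph{filter with $f$}, repeat $w_i\leftarrow w_i(1-f(x_i)/\max_{j:w_j>0}f(x_j))$ while $\E_wf>2t$. Each step zeroes a weight, and it removes more mass outside $G$ than inside $G$. Hence any sequence of filters removes total mass at most $6\eps$.

\paragraph{Hints.}
A \emph{hint for $s$ with variance $\nu$} is a random vector $g=s+z$ with $\E z=0$ and $\E zz^T\preceq\nu I$. Taking expectations one argument at a time gives the following.

\begin{fact}\label{fact:var}
Let $\mathcal B$ be a multilinear map into a Euclidean space, and let $g_i=s_i+z_i$ be independent hints with variance $\nu$. Expand $\mathcal B(g_1,\dots,g_t)$ into $2^t$ terms. These terms are orthogonal in $L^2$. The term that uses $z_i$ exactly for $i\in I$ has expected squared norm at most $\nu^{|I|}\|\mathcal B_I\|_F^2$, where $\mathcal B_I$ is $\mathcal B$ with each argument $i\notin I$ fixed to $s_i$.
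\end{fact}

Both algorithms use the following loop in $\R^p$, where $p\le d$. Here $C_1$ is a large constant, chosen after $C_0$ and before the constant in $\Lambda$.

\paragraph{Algorithm 1: \textsc{Correct}.} The input is a dense $w$ with $\E_wxx^T\preceq2C_0I$.
\begin{enumerate}
\item Set $\widehat\mu=\E_wx$ and $V=\{0\}$.
\item Let $e=P_{V^\perp}(\mu-\widehat\mu)$, which is unknown. Compute $N\in[\|e\|,\|e\|+2\rho]$. If $N\le(C_1+2)\rho$, return $(\widehat\mu,V)$.
\item Run a routine \textsc{Locate} with hints for $s=e/N$. Add the subspace $U$ that it returns to $V$, and go to Step 2.
\end{enumerate}

We always have $\|e\|=O(1)$. For Step 2, take two independent averages of $\lceil\sqrt pR^{50}\rceil$ copies of $P_{V^\perp}(Z-\widehat\mu)$. By Fact~\ref{fact:var}, their inner product has mean $\|e\|^2$ and variance at most $R^{-49}$. It is within $\rho^2$ of its mean except with probability $R^{-45}$, and this gives $N$.

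In Step 3, write $u=e/\|e\|$. Then
\begin{equation}\label{eq:call}
\tfrac12\le\|s\|\le1,\qquad u\cdot(\mu-\widehat\mu)=\|e\|\ge C_1\rho .
\end{equation}
A hint with variance $\nu\le1$ is obtained by averaging at most $R^2/\nu$ copies of $P_{V^\perp}(Z-\widehat\mu)/N$. Step 3 multiplies $\|e\|^2$ by at most $1-\|P_Uu\|^2$. Since $\|e\|\ge\rho$ at every call,
\begin{equation}\label{eq:budget}
\sum_{\text{calls}}\|P_Uu\|^2\le O(\log(1/\rho))\le R .
\end{equation}
On return, $\|P_{V^\perp}(\mu-\widehat\mu)\|=O(\rho)$.

\subsection{Basic Algorithm}

Let $L=R^6$. Find weights of mass at least $1-3\eps$, supported on $\|x_i\|^2\le d/\eps$, such that
\begin{equation}\label{eq:prebasic}
\E_wxx^T\preceq2C_0I,\qquad\|\E_w[x^{\otimes j}(x^{\otimes j})^T]\|\le\kappa_j\quad(3\le j\le k).
\end{equation}
The set $G$ is feasible. The $j$-th norm equals $\frac1n\|H_j^{1/2}\mathrm{diag}(w)H_j^{1/2}\|$, where $(H_j)_{il}=(x_i\cdot x_l)^j$. So this is a semidefinite program of size $\poly(n)$. Run \textsc{Correct} with the following routine, which works on its own copy of $w$.

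To \emph{clean} a direction, given by a unit vector $a$, means to filter with $\varphi_L(a\cdot x)$. Let $\gamma=1/(400k)$.

\paragraph{Algorithm 2: basic \textsc{Locate}.}
\begin{enumerate}
\item Draw $O(\log n)$ hints $g$ with variance $R^{10}/d$. Set $w_i=0$ whenever the median of the values $g\cdot x_i$ exceeds $2L/3$ in absolute value.
\item Run $L^{2k}$ phases as follows, using hints with variance $\nu=R^{15k}/d$.
\begin{enumerate}
\item Repeat $\lceil\log_2d\rceil$ times: form $\widehat M=\E_w[\prod_{i=1}^{k-2}(g_i\cdot x)\,xx^T]$ and clean every vector of an orthonormal eigenbasis of $\widehat M$.
\item Form a new $\widehat M$. From new hints, form $\widehat t=\E_w[\prod_{i=1}^{k-1}(g_i\cdot x)\,x]$. For each power of two $\ell\in[1,2L^k]$, let $M_\ell$ be $\widehat M$ with its eigenvalues clipped to $[0,8\gamma\ell]$. Clean the directions of all the vectors $t_\ell=\widehat t-M_\ell\sum_{i=1}^{k-1}g_i$.
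\end{enumerate}
\item Return the line spanned by $\E_wx-\widehat\mu$.
\end{enumerate}

\begin{proposition}\label{prop:basic}
Take the parameters of Theorem~\ref{thm:basic}, and suppose that the points are $L$-good and satisfy (iii). Algorithm 2 uses at most $2d/R^7$ trusted samples. With probability at least $1-R^{-5}$, it returns a line $U$ with $\|P_Uu\|^2\ge R^{-2}$.
\end{proposition}

The proof is in Appendix~\ref{app:basic}.

\begin{proof}[Proof of Theorem~\ref{thm:basic}]
Fix corrupted samples for which Proposition~\ref{prop:good} holds. By \eqref{eq:budget}, \textsc{Correct} makes at most $R^3$ calls, so $\dim V\le R^3$. The average of $R^6$ trusted samples estimates $P_V\mu$ within $\rho$, except with probability $1/R$. Adding $P_{V^\perp}\widehat\mu$ gives an estimate of $\mu$ within $O(\rho)$. This uses $O(d/R^4)$ trusted samples and fails with probability $O(1/R)$. Now apply Lemma~\ref{lem:reduce}.
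\end{proof}

\subsection{Main Algorithm: Reaching $\sqrt d$ Trusted Samples}

Let $k=4$. The main step reduces the dimension by a factor $R$.

\begin{proposition}\label{prop:main}
Let $R\ge\Lambda$ and $R^{300}\le p\le d$. Suppose that $x_1,\dots,x_n\in\R^p$ are $d^{1/30}$-good for $Z$ and satisfy (iv). There is a polynomial-time algorithm that uses at most $\sqrt pR^{150}$ trusted samples and, with probability at least $1-R^{-2}$, returns a vector $\widehat\mu$ and a subspace $V$ with
\[
\dim V\le p/R,\qquad\|P_{V^\perp}(\mu-\widehat\mu)\|=O(\eps^{3/4}).
\]
\end{proposition}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Start with $V_0=\R^d$. At level $i$, let $p_i=\dim V_i$, stop if $p_i=0$, and let $R_i=\lfloor R(d/p_i)^{1/300}\rfloor$. Then $\sqrt{p_i}R_i^{150}\le\sqrt dR^{150}$.

If $R_i^{300}>p_i$, then $p_i\le\sqrt dR^{150}$. In this case, average $R^3p_i$ trusted samples to estimate $P_{V_i}\mu$ within $\rho$, and stop. Otherwise apply Proposition~\ref{prop:main}, with parameter $R_i$, to the projections onto $V_i$. Its hypotheses follow from Proposition~\ref{prop:good}, because conditions (i), (ii) and (iv) pass to every subspace. We obtain $V_{i+1}\subset V_i$ and an estimate of $\mu$ on $V_i\cap V_{i+1}^\perp$ within $O(\rho)$.

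The quantity $\log(d/p_i)$ is at least $\log R$ for $i=1$, and then grows by a factor of at least $1+1/300$ per level. So there are $h=O(\log(2+\log d/\log R))\le R$ levels. Their errors are orthogonal, and the total error is $O(\rho\sqrt h)=O(\alpha)$. We have used at most $\sqrt dR^{154}$ trusted samples and failed with probability $O(1/R)$. Lemma~\ref{lem:reduce} completes the proof.
\end{proof}

We now describe the algorithm of Proposition~\ref{prop:main}. Hints may be heavy-tailed, so it estimates matrices with the following lemma.

\begin{lemma}\label{lem:matrix}
Let $S$ be an unknown symmetric matrix of order at most $d^2$ with $I\preceq S\preceq d^2I$. Suppose that we can draw independent symmetric matrices $\widehat S$ with $\E\widehat S=S$ and $\E(\widehat S-S)^2\preceq S$. For any $\xi\in(0,1]$, using $O(\xi^{-2}\log^2d)$ draws, we can efficiently compute $\widetilde S$ such that $S\preceq\widetilde S\preceq(1+\xi)S$ with probability at least $1-1/d$.
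\end{lemma}

First solve a convex program to find weights of mass at least $1-4\eps$ with
\begin{equation}\label{eq:premain}
\|x_i\|^2\le Rp\ \text{ whenever }w_i>0,\qquad\E_wxx^T\preceq2C_0I,\qquad\|\E_wx^{\otimes4}\|_F^2\le R^6p^2 .
\end{equation}
Then run \textsc{Correct} with Algorithm 3 below. Put
\[
r=\lceil p/R^{15}\rceil,\qquad\theta=\sqrt{5C_0},\qquad\nu=R^{-80}/\sqrt p .
\]
For a projector $P$ of rank at least $r$, let $q_P(x)=\|Px\|^2/\rank P$. To \emph{inspect} $P$ means to test whether $\E_wq_P^2\le\theta^2$. If the test fails, we filter with $q_P^2$, using the bound $t=2C_0$, and restart \textsc{Correct} from the new weights.

\paragraph{Algorithm 3: main \textsc{Locate}.} Here $g,g'$ always denote fresh hints with variance $\nu$.
\begin{enumerate}
\item Let $T=\E_wx^{\otimes4}$. Let $U_1$ be the span of the eigenvectors of the quadratic form $a\mapsto\|T(a,\cdot,\cdot,\cdot)\|_F^2$ with eigenvalue above $R^{10}p$. Project the points, the hints and $T$ onto $U_1^\perp$, and work there from now on.

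Diagonalize $T$ as a positive semidefinite form on symmetric matrices. This gives $T=\sum_jA_j\otimes A_j$ with pairwise orthogonal symmetric matrices $A_j$. Put $\lambda_j=\|A_j\|_F^2$, $J=\{j:\lambda_j\ge\sqrt p\}$ and $A(c)=\sum_jc_jA_j$. Let $W(v)$ be the matrix with columns $A_jv$ for $j\in J$.

\item Split $J$ into blocks $J_F=\{j:F\le\lambda_j<2F\}$ for $F=\sqrt p,2\sqrt p,4\sqrt p,\dots$. For each block, put $\tau=R^{10}p/F$ and define linear maps on matrices by
\[
\Phi(X)=\sum_{j\in J_F}A_jXA_j,\qquad\Psi=\Big(\mathrm{id}-\frac{\Phi}{2\tau}\Big)^{-1}.
\]
Let $\widehat\Gamma$ be the symmetric part of $[\,g^T\Psi(A_iA_j)g'\,]_{i,j\in J_F}$. Apply Lemma~\ref{lem:matrix} to $I+\widehat\Gamma$ with $\xi=1$, obtaining $\widetilde S$. Put $\Delta=(\widetilde S-2I)_+$ and $Y_F=\sum_{i,j}\Delta_{ij}A_iA_j$. Finally, let $U_2=\Top(\sum_FY_F,R^{16})$ and $\Pi=P_{(U_1+U_2)^\perp}$.

\item Let $Q(g,g')=T(g,g',\cdot,\cdot)-W(g)W(g')^T-W(g')W(g)^T$. On the range of $\Pi$, apply Lemma~\ref{lem:matrix} to $\Pi Q(g,g')\Pi+3R^{10}\Pi$ with $\xi=1/(3R^{10})$. Subtract $3R^{10}\Pi$ from the result to get $\widetilde M$. Let $U_3=\Top(\widetilde M,5\theta^2)$.

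If $\dim U_3>p/R^4$, let $P=P_{U_3}$ and let $P'$ project onto the top $r$ eigenvectors of $H=\E_w[q_P(x)xx^T]$. Inspect $P$ and $P'$, and return the range of $P'$.

\item Otherwise set $U=U_1+U_2+U_3$. For $l=0,\dots,R^{10}-1$, let $\Pi_l=P_{U^\perp}$ and $\widehat c=(g^TA_j\Pi_lg')_{j\in J}$. Inspect the projectors onto the top $r$ and the bottom $r$ eigenvectors of $A(\widehat c)$, and add both ranges to $U$. After the loop, return $U$.
\end{enumerate}

The analysis is in Appendix~\ref{app:main}.

\section{Low-Degree Lower Bound}\label{sec:lb}

The lower bound holds in Huber's model, where each corrupted sample is clean with probability at least $1-\eps$ and otherwise comes from a fixed distribution.

\begin{theorem}\label{thm:lb}
There are two distributions $H_0,H_1$ over instances with Gaussian covariates, $\frac12I\preceq\Sigma\preceq I$ and $\sigma\le1$, such that $\beta=0$ under $H_0$ and $\|\beta\|\ge\sqrt{\eps/12}$ under $H_1$, and the following holds. Suppose that $\zeta=\eps^{-1}\max(m,n^{1/4})\sqrt{D/d}$ is below a small constant. Let $f$ be a polynomial of degree at most $D$ in all the covariates, whose coefficients are arbitrary functions of the labels. Then
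\[
|\E_{H_1}f-\E_{H_0}f|\le O(\sqrt\zeta)\sqrt{\mathrm{Var}_{H_0}f}.
\]
\end{theorem}

An estimator with error $o(\sigma\sqrt\eps)$ would distinguish the two cases. The proof is in Appendix~\ref{app:lb}.

\begin{thebibliography}{KLSU19}\small
\bibitem[ABCS26]{ABCS26} D.~Adil, J.~B{\l}asiok, H.~Chen, D.~N.~Sridharan. On efficient robust regression with subquadratic samples. arXiv:2605.18042.
\bibitem[BBH+12]{BBH12} B.~Barak, F.~Brand\~ao, A.~Harrow, J.~Kelner, D.~Steurer, Y.~Zhou. Hypercontractivity, sum-of-squares proofs, and their applications. STOC 2012.
\bibitem[BKS17]{BKS17} B.~Barak, P.~Kothari, D.~Steurer. Quantum entanglement, sum of squares, and the log rank conjecture. STOC 2017.
\bibitem[BP21]{BP21} A.~Bakshi, A.~Prasad. Robust linear regression: optimal rates in polynomial time. STOC 2021.
\bibitem[CAT+20]{CAT20} Y.~Cherapanamjeri, E.~Aras, N.~Tripuraneni, M.~Jordan, N.~Flammarion, P.~Bartlett. Optimal robust linear regression in nearly linear time. arXiv:2007.08137.
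\bibitem[CSV17]{CSV17} M.~Charikar, J.~Steinhardt, G.~Valiant. Learning from untrusted data. STOC 2017.
\bibitem[DHPT25]{DHPT25} I.~Diakonikolas, S.~Hopkins, A.~Pensia, S.~Tiegel. SoS certifiability of subgaussian distributions and its algorithmic applications. STOC 2025.
\bibitem[DKK+16]{DKK16} I.~Diakonikolas, G.~Kamath, D.~Kane, J.~Li, A.~Moitra, A.~Stewart. Robust estimators in high dimensions without the computational intractability. FOCS 2016.
\bibitem[DKS19]{DKS19} I.~Diakonikolas, W.~Kong, A.~Stewart. Efficient algorithms and lower bounds for robust linear regression. SODA 2019. arXiv:1806.00040.
\bibitem[GR07]{GR07} O.~Gu\'edon, M.~Rudelson. $L_p$-moments of random vectors via majorizing measures. Adv.\ Math.\ 208, 2007.
\bibitem[HL19]{HL19} S.~Hopkins, J.~Li. How hard is robust mean estimation? COLT 2019.
\bibitem[HT26]{HT26} S.~Hopkins, S.~Tiegel. Algorithms with polynomially-improved approximation factors for the $2\to q$ norm, and applications. arXiv:2605.25303.
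\bibitem[KKM18]{KKM18} A.~Klivans, P.~Kothari, R.~Meka. Efficient algorithms for outlier-robust regression. COLT 2018.
\bibitem[KLSU19]{KLSU19} G.~Kamath, J.~Li, V.~Singhal, J.~Ullman. Privately learning high-dimensional distributions. COLT 2019.
\bibitem[KWB19]{KWB19} D.~Kunisky, A.~Wein, A.~Bandeira. Notes on computational hardness of hypothesis testing. arXiv:1907.11636.
\bibitem[LRV16]{LRV16} K.~Lai, A.~Rao, S.~Vempala. Agnostic estimation of mean and covariance. FOCS 2016.
\bibitem[Min18]{Min18} S.~Minsker. Sub-Gaussian estimators of the mean of a random matrix with heavy-tailed entries. Ann.\ Statist.\ 46, 2018.
\bibitem[MR14]{MR14} A.~Montanari, E.~Richard. A statistical model for tensor PCA. arXiv:1411.1076.
\bibitem[MV18]{MV18} M.~Meister, G.~Valiant. A data prism: semi-verified learning in the small-alpha regime. COLT 2018.
\bibitem[MW21]{MW21} C.~Mao, A.~Wein. Optimal spectral recovery of a planted vector in a subspace. arXiv:2105.15081.
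\bibitem[PJL25]{PJL25} A.~Pensia, V.~Jog, P.-L.~Loh. Robust regression with covariate filtering: heavy tails and adversarial contamination. J.\ Amer.\ Statist.\ Assoc., 2025.
\bibitem[Tro15]{Tro15} J.~Tropp. An introduction to matrix concentration inequalities. Found.\ Trends Mach.\ Learn.\ 8, 2015.
\end{thebibliography}

\appendix

\section{Proofs of Lemma~\ref{lem:reduce} and Proposition~\ref{prop:good}}\label{app:good}

\begin{proof}[Proof of Lemma~\ref{lem:reduce}]
Put $v=\beta-b$ and $\sigma_b=\sigma+\|v\|$. Averaging over the noise gives $\mu_b=\E[\psi(v\cdot X/\sigma)X]$, where $\psi(t)=\E\sgn(t+\cN(0,1))$. The function $\psi$ is odd, and $\frac12\min(t,1)\le\psi(t)\le\min(t,1)$ for $t\ge0$. By the Paley--Zygmund inequality, $|v\cdot X|\ge\|v\|/2$ with probability at least $1/(16K^4)$. Together with Cauchy--Schwarz, this gives a constant $c>0$ with
\[
v\cdot\mu_b\ge c\|v\|^2/\sigma_b,\qquad\|\mu_b\|\le2\|v\|/\sigma_b .
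\]

The residual $y-b\cdot X$ has second moment in $[\sigma_b^2/3,\sigma_b^2]$ and fourth moment $O(\sigma_b^4)$. So a median of means of $O(\log R)$ squared trusted residuals gives $\widehat\sigma\in[\sigma_b/2,2\sigma_b]$. Next, run the mean estimator $O(\log R)$ times, and let $\widetilde\mu$ be the output with the smallest median distance to the others. Then $\|\widetilde\mu-\mu_b\|\le3\alpha$. Each of these two steps fails with probability at most $R^{-2}$.

Update $b\leftarrow b+\gamma_0\widehat\sigma\widetilde\mu$ with $\gamma_0=c/32$. We have $\|v-\gamma_0\widehat\sigma\mu_b\|^2\le(1-c\gamma_0+16\gamma_0^2)\|v\|^2$. So the new error is at most $(1-\Omega(1))\|v\|+6\gamma_0\alpha(\sigma+\|v\|)$. For small $\alpha$, starting from $b=0$, the error is $O(\sigma\alpha)$ after $O(\log(B/\eps))\le R$ updates.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:good}]
Each event $\{\sgn(y-b\cdot X)\,a\cdot X>t\}$ is a fixed Boolean combination of three halfspaces in $\R^{d+1}$. These events form a class of VC dimension $O(d)$. In both settings $n\ge dR^2$, so with probability $0.99$ their frequencies on the clean samples are all within $\eps$ of their probabilities. Corruption changes each frequency by at most $\eps$. This proves (i).

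The other conditions do not depend on signs. In the rest of the proof, $X_i$ denotes a covariate before corruption, and $\bar X_i=X_i1\{\|X_i\|^2\le d/\eps\}$. Let $G$ consist of the uncorrupted indices with $\|X_i\|^2\le d/\eps$. Since $\Pr[\|X\|^2>d/\eps]\le\eps$, we have $|G|\ge(1-3\eps)n$ with probability $0.99$. It suffices to bound averages over all the $\bar X_i$.

For (ii), $\varphi_L(t)$ is a $kL^{k-2}$-Lipschitz function of $t^2$ that vanishes at zero. Let $\xi_i$ be random signs. Symmetrization, the contraction principle and the matrix Bernstein inequality~\cite{Tro15} give
\[
\E\sup_a\frac1n\sum_i\varphi_L(a\cdot\bar X_i)\le K^k+O(L^{k-2})\,\E\Big\|\frac1n\sum_i\xi_i\bar X_i\bar X_i^T\Big\|\le K^k+O\Big(L^{k-2}\sqrt{\frac{d\log d}{\eps n}}\Big).
\]
This is at most $K^k+1$ in both settings. Markov's inequality gives (ii) with probability $0.99$.

For (iii), the matrix $\E[\bar X^{\otimes j}(\bar X^{\otimes j})^T]$ has the same norm as the integral operator with kernel $(x\cdot x')^j$ under the law of $\bar X$. By the Schur test, this norm is at most $\sup_{\|x\|^2\le d/\eps}\E|x\cdot\bar X|^j\le K^j(d/\eps)^{j/2}$. By the matrix Chernoff bound~\cite{Tro15}, with probability $0.99$ the empirical norms are all $O((d/\eps)^{j/2}+(d/\eps)^j\log d/n)\le\kappa_j$.

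For (iv), we use the following consequence of the main theorem of~\cite{GR07}. If the $\bar X_i$ are i.i.d., $\|\bar X_i\|^2\le t$, and $\E(a\cdot\bar X)^4\le K^4$ for all unit $a$, then
\[
\E\sup_{\|a\|=1}\frac1n\sum_i(a\cdot\bar X_i)^4=O\Big(K^4+\frac{t^2\log n}{n}\Big).
\]
For $t=d/\eps$ and $n=\lceil d^2/R\rceil$, this is at most $R^4/100$. Markov's inequality finishes the proof.
\end{proof}

\section{Proof of Proposition~\ref{prop:basic}}\label{app:basic}

Weights only decrease, so \eqref{eq:prebasic} holds throughout. Step 1 uses at most $R$ hints, hence at most $d/R^7$ samples. Step 2 uses at most $R^{12k+1}$ hints, hence at most $dR^{3-3k}\le d/R^7$ samples.

\paragraph{Truncation.}
In Step 1, each $g\cdot x_i$ with $w_i>0$ has variance at most $R^{11}$. Except with probability $1/n$, all the medians are therefore within $L/3$ of $s\cdot x_i$. The remaining points have $|s\cdot x_i|\le L$. The deleted points have $|s\cdot x_i|>L/3$, so their mass is at most $18C_0/L^2\le\eps$. Since filters remove mass at most $6\eps$, the weights stay dense.

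\paragraph{Variance bounds.}
For the current weights, write
\[
\lambda=\E_w(s\cdot x)^k,\qquad M=\E_w[(s\cdot x)^{k-2}xx^T],\qquad\widehat t=Ms+M\sum_iz_i+\omega ,
\]
where $\omega$ collects the terms with at least two noise factors. By Cauchy--Schwarz and \eqref{eq:prebasic}, $\|\E_w[h\,x^{\otimes j}]\|_F^2\le\kappa_j\E_wh^2$ for every function $h$. For $2\le j\le k-1$, the bounds $\sqrt d\ge R^{75k}$ and $n=dR^{25k^2}$ give
\[
\nu^j\kappa_{j+1}=R^{k+15kj}\big(d^{(1-j)/2}+d/n\big)\le2R^{-44k}.
\]
As $|s\cdot x|\le L=R^6$, Fact~\ref{fact:var} yields $\E\|\omega\|^2\le R^{-30k}$ and $\E\|\widehat M-M\|_F^2\le R^{-30k}/\nu$.

Put $\mathcal E^2=R^{-15k}/\nu\ge1$. There are at most $R^{12k+1}$ estimates. By Markov's inequality and a union bound, except with probability $R^{1-3k}$ they all satisfy $\|\widehat M-M\|_F\le\mathcal E$ and $\|\omega\|\le1$.

\paragraph{Cleaned directions.}
For $|y|\le L$, $t\in\R$ and $j\in\{1,2\}$, we have
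\[
|y|^{k-j}|t|^j\le\gamma|y|^k+\gamma^{-k}\varphi_L(t).
\]
Indeed, either $|t|\le\gamma|y|$ or $|y|\le\min(L,|t|)/\gamma$.

Let $\lambda_0=2C_0\gamma^{-k-1}$, and consider a phase that starts with $\lambda>\lambda_0$. Let $\ell$ be the power of two with $\lambda\in(\ell/2,\ell]$ at that time. Once a direction $a$ is cleaned, $\E_w\varphi_L(a\cdot x)\le2C_0$, and so
\begin{equation}\label{eq:clean}
\E_w\big[|s\cdot x|^{k-j}|a\cdot x|^j\big]\le2\gamma\ell\qquad(j=1,2).
\end{equation}
We show that the phase removes mass at least $L^{-2k}$.

\paragraph{Step 2(a).}
Let $\vartheta=8\gamma\ell$. Let $M$ and $M'\preceq M$ be the matrices before and after one repetition. Put $\Delta=(M-\vartheta I)_+$, and define $\Delta'$ and $\widehat\Delta$ in the same way from $M'$ and $\widehat M$. Taking the positive part is the Frobenius projection onto a convex set, so $\|\Delta-\widehat\Delta\|_F\le\mathcal E$.

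Let $P$ project onto the range of $\Delta'$. Then $P\preceq M'/\vartheta$. By \eqref{eq:clean}, each vector $a$ of the cleaned eigenbasis has $\|Pa\|^2\le1/4$. Hence $\|P\widehat\Delta\|_F\le\frac12\|\widehat\Delta\|_F$, and
\[
\|\Delta'\|_F^2=\langle M'-\vartheta I,\Delta'\rangle\le\langle\Delta,\Delta'\rangle\le\big(\tfrac12\|\widehat\Delta\|_F+\mathcal E\big)\|\Delta'\|_F .
\]
Thus $\|\Delta'\|_F\le\frac12\|\Delta\|_F+\frac32\mathcal E$. Initially $\|\Delta\|_F\le2C_0L^{k-2}\sqrt d\le d$, so Step 2(a) ends with $\|\Delta\|_F\le4\mathcal E$.

\paragraph{Step 2(b).}
If $\lambda$ has fallen below $\ell/4$, then mass at least $L^{-k}$ has already been removed. Otherwise $\|Ms\|\ge s^TMs=\lambda\ge\ell/4$.

Clipping is the Frobenius projection onto $\{X:0\preceq X\preceq\vartheta I\}$, and $M$ is within $4\mathcal E$ of this set. So $\|M-M_\ell\|_F\le5\mathcal E$. We have
\[
t_\ell-Ms=-(k-1)M_\ell s+(M-M_\ell)\sum_iz_i+\omega .
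\]
The first term has norm at most $k\vartheta=\ell/50$. The $z_i$ are independent of $M_\ell$, so the second term has expected squared norm at most $25k\nu\mathcal E^2=25kR^{-15k}$. Except with probability $25kR^{-3k}$, its norm is at most $1$ in every such phase.

Hence $\|t_\ell-Ms\|\le\ell/40$, and $a=t_\ell/\|t_\ell\|$ satisfies
\[
\E_w\big[|s\cdot x|^{k-1}|a\cdot x|\big]\ge a\cdot Ms\ge\|Ms\|-\ell/20\ge\ell/5 .
\]
By \eqref{eq:clean}, cleaning lowers the left side by at least $1$. By Cauchy--Schwarz, removing mass $\delta$ lowers it by at most $L^{k-1}\sqrt{2C_0\delta}$. So $\delta\ge L^{-2k}$, as claimed.

\paragraph{Conclusion.}
The total mass removed is less than $1$. So some phase starts with $\lambda\le\lambda_0$, and this bound persists. Lemma~\ref{lem:bias} and H\"older's inequality then give $|u\cdot(\mu-\E_wx)|=O(\rho)$. By \eqref{eq:call}, for large $C_1$ we get $u\cdot(\E_wx-\widehat\mu)\ge\rho$. Since $\|\E_wx-\widehat\mu\|=O(1)$, it follows that $\|P_Uu\|^2=\Omega(\rho^2)\ge R^{-2}$. The failure probabilities sum to less than $R^{-5}$. \qed

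\section{Proof of Proposition~\ref{prop:main}}\label{app:main}

\subsection{Proof of Lemma~\ref{lem:matrix}}

We maintain a matrix $\widetilde S\succeq S$, starting from $d^2I$. Let $Y=\widetilde S^{-1/2}\widehat S\widetilde S^{-1/2}$. Since $\widetilde S^{-1}\preceq I$,
\[
\E Y^2\preceq(\E Y)^2+\widetilde S^{-1/2}\,\E(\widehat S-S)^2\,\widetilde S^{-1/2}\preceq2I .
\]
Let $\bar Y$ be $Y$ with its eigenvalues clipped to $[-t,t]$, where $t=24/\xi$. Then $-Y^2/t\preceq Y-\bar Y\preceq Y^2/t$, so $\|\E Y-\E\bar Y\|\le2/t$. By the matrix Bernstein inequality, the average $Y^*$ of $O(t^2\log d)$ copies of $\bar Y$ is within $1/t$ of $\E\bar Y$, except with probability $d^{-3}$. In that case $\|Y^*-\E Y\|\le\xi/8$.

The update $\widetilde S'=\widetilde S^{1/2}(Y^*+\frac\xi8I)\widetilde S^{1/2}$ therefore satisfies $S\preceq\widetilde S'\preceq S+\frac\xi4\widetilde S$. After $O(\log d)$ updates we have $\widetilde S\preceq4S$, and one more gives $\widetilde S\preceq(1+\xi)S$. \qed

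\subsection{Preprocessing and Restarts}

Let $G'=\{i\in G:\|x_i\|^2\le Rp\}$. By Markov's inequality, $|G\setminus G'|\le2C_0n/R\le\eps n$. By (iv),
\[
\|\E_{G'}x^{\otimes4}\|_F^2=\frac1{n^2}\sum_{i,j\in G'}(x_i\cdot x_j)^4\le R^4(Rp)^2 .
\]
So \eqref{eq:premain} is feasible. All its conditions persist when weights decrease, since $\|\E_wx^{\otimes4}\|_F^2=n^{-2}\sum_{i,j}w_iw_j(x_i\cdot x_j)^4$.

Let $L=d^{1/30}$, and let $P$ have rank at least $r$. On the support of $w$ we have $q_P\le R^{16}\le L^2$. Define $\chi(t)=t^2$ on $[0,L^2]$ and $\chi(t)=2L^2t-L^4$ for $t>L^2$. This function is convex, and $\chi(t^2)\le2\varphi_L(t)$. The function $q_P$ is an average of functions $(a\cdot x)^2$ with unit $a$. Jensen's inequality and (ii) therefore give $\E_w[1_Gq_P^2]\le2C_0$.

So every filter is valid and the weights stay dense. A failed inspection lowers $\E_wq_P^2$ from above $5C_0$ to at most $4C_0$, which removes mass at least $R^{-32}$. Hence \textsc{Correct} is started at most $1+6\eps R^{32}\le R^{32}$ times.

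\subsection{Analysis of Algorithm 3}

\begin{lemma}\label{lem:locate}
Algorithm 3 uses at most $R^{23}$ hints. Except with probability $R^{-43}$, it either causes a restart or returns $U$ with
\[
\|P_Uu\|^2\ge\max\big(R^{-6},\ R^2\dim U/p\big).
\]
\end{lemma}

\begin{proof}
The number of hints is dominated by the $O(R^{20}\log^2d)$ used in Step 3. We analyze the steps in order, for as long as all inspections pass. Put
\[
\bar s=P_{U_1^\perp}s,\qquad W=W(\bar s),\qquad M=T(\bar s,\bar s,\cdot,\cdot)=\E_w[(\bar s\cdot x)^2xx^T].
\]
After Step 1, the hints have mean $\bar s$, and $\|\bar s\|\le1$.

\medskip\noindent\textbf{Step 1.}
The quadratic form has trace at most $R^6p^2$, so $\dim U_1\le p/R^4$. For the projected tensor, $\|T(a,\cdot,\cdot,\cdot)\|_F^2=\sum_j\lambda_j\|A_ja\|^2$. Therefore
\begin{equation}\label{eq:flat}
\sum_j\lambda_jA_j^2\preceq R^{10}p\,I,\qquad\sum_{j\in J}A_j^2\preceq R^{10}\sqrt p\,I,\qquad\sum_j\lambda_j^2\le R^6p^2 .
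\end{equation}
For symmetric $X$ we have $\sum_j\langle A_j,X\rangle^2=\E_w(x^TXx)^2$. By Cauchy--Schwarz, every projector $P$ that passes inspection satisfies
\begin{equation}\label{eq:inspect}
|\langle A(c),P\rangle|\le\theta\|c\|\rank P\qquad\text{for all }c .
\end{equation}

\medskip\noindent\textbf{Step 2.}
We show that
\begin{equation}\label{eq:W}
\dim U_2\le p/R^4,\qquad\|\Pi W\|\le R^5 .
\end{equation}
There are $O(\log d)\le R$ blocks. Fix one, and let $W_F$ consist of the corresponding columns of $W$.

By \eqref{eq:flat}, $\Phi(I)\preceq\tau I$. Hence $\Psi=\sum_{l\ge0}(\Phi/2\tau)^l$ is a self-adjoint completely positive map with $\Psi(I)\preceq2I$. For all matrices $X$ and all $X'\succeq0$,
\begin{equation}\label{eq:Psi}
\Psi(X)^T\Psi(X)\preceq2\Psi(X^TX),\qquad X'\preceq\Psi(X'),\qquad\Psi(\Phi(X'))\preceq2\tau\Psi(X').
\end{equation}
The first is the Kadison--Schwarz inequality, and the last follows from $\Psi\Phi=2\tau(\Psi-\mathrm{id})$. Self-adjointness also gives $\tr\Psi(X')\le2\tr X'$.

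Let $\Gamma=\E\widehat\Gamma$. Then $c^T\Gamma c=\bar s^T\Psi(A(c)^2)\bar s$. So $\Gamma\succeq W_F^TW_F$ and $\tr\Gamma\le2\tau$.

To bound the variance, apply Fact~\ref{fact:var} to the bilinear map $(g,g')\mapsto(g^T\Psi(A_iA(c))g')_i$. The three quantities that occur are bounded using \eqref{eq:Psi}:
\begin{align*}
\sum_i\|\Psi(A_iA(c))\bar s\|^2&\le2\bar s^T\Psi\big(A(c)\Phi(I)A(c)\big)\bar s\le2\tau\,c^T\Gamma c,\\
\sum_i\|\Psi(A(c)A_i)\bar s\|^2&\le2\bar s^T\Psi\big(\Phi(A(c)^2)\big)\bar s\le4\tau\,c^T\Gamma c,\\
\sum_i\|\Psi(A_iA(c))\|_F^2&\le4\tau\|A(c)\|_F^2\le8\tau F\|c\|^2 .
\end{align*}
The second line is the reason for introducing $\Psi$. Transposing $[g^T\Psi(A_iA_j)g']_{i,j}$ exchanges $g$ and $g'$, so the same variance bound holds for its symmetric part. Since $\tau\le R^{10}\sqrt p$ and $\tau F=R^{10}p$,
\[
\E(\widehat\Gamma-\Gamma)^2\preceq6\nu\tau\,\Gamma+8\nu^2\tau F\,I\preceq I+\Gamma .
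\]
Lemma~\ref{lem:matrix} thus gives $I+\Gamma\preceq\widetilde S\preceq2(I+\Gamma)$.

It follows that $\Gamma\preceq I+\Delta$. Also $\widetilde S-2I\preceq2\Gamma$, so monotonicity of eigenvalues gives $\tr\Delta\le4\tau$. Write $\Delta=\sum_lc_lc_l^T$. Then
\[
Y_F=\sum_lA(c_l)^2\succeq\sum_lA(c_l)\bar s\bar s^TA(c_l)=W_F\Delta W_F^T,\qquad\tr Y_F\le2F\tr\Delta\le8R^{10}p .
\]
Summing the traces gives $\dim U_2\le8R^{11}p/R^{16}\le p/R^4$. Moreover,
\[
(W_FW_F^T)^2\preceq W_F\Gamma W_F^T\preceq W_FW_F^T+Y_F .
\]
For a unit vector $a$ in the range of $\Pi$, the number $t=a^TW_FW_F^Ta$ therefore satisfies $t^2\le t+R^{16}$. So $t\le2R^8$. Summing over the blocks gives $\|W^Ta\|^2\le2R^9$, which proves \eqref{eq:W}.

\medskip\noindent\textbf{Step 3.}
The matrix being estimated is $S=\Pi(M-2WW^T)\Pi+3R^{10}\Pi$. By \eqref{eq:W}, $S\succeq\Pi M\Pi+\Pi$.

Let $a$ be a unit vector in the range of $\Pi$. The tensor $T$ is fully symmetric, so $T(g,g',a,\cdot)=\sum_j(g^TA_ja)A_jg'$. Hence
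\[
Q(g,g')a=\sum_{j\notin J}(g^TA_ja)A_jg'-\sum_{j\in J}(g'^TA_ja)A_jg .
\]
Multiply by $\Pi$, fix $g=\bar s$, and view the two sums as linear maps of $g'$. Their squared Frobenius norms are at most
\[
\sum_{j\notin J}\lambda_j(\bar s^TA_ja)^2\le\sqrt p\;a^TMa\qquad\text{and}\qquad\|\Pi W\|^2\|W(a)\|_F^2\le R^{20}\sqrt p .
\]
The case $g'=\bar s$ is the same, since $Q(g,g')=Q(g',g)$. As bilinear maps, each sum has squared Frobenius norm at most $\sum_j\lambda_j\|A_ja\|^2\le R^{10}p$. Fact~\ref{fact:var} gives
\[
\E\|(\widehat S-S)a\|^2\le4\nu\sqrt p\,(a^TMa+R^{20})+4\nu^2R^{10}p\le a^TSa .
\]
So Lemma~\ref{lem:matrix} applies. Because $3R^{10}\xi=1$, it yields
\begin{equation}\label{eq:M}
\Pi(M-2WW^T)\Pi\preceq\widetilde M\preceq2\,\Pi M\Pi+\Pi .
\end{equation}

Suppose that $\dim U_3>p/R^4$. The upper bound in \eqref{eq:M} gives
\[
\bar s^TH\bar s=\langle M,P\rangle/\rank P\ge(5\theta^2-1)/2\ge2\theta^2 .
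\]
On the support of $w$ we have $q_P\le R^5$, so $\|H\|\le2C_0R^5\le R^6$. The average of the top $r$ eigenvalues of $H$ is $\E_w[q_Pq_{P'}]$, which is at most $\theta^2$ because both inspections passed. Hence $2\theta^2\le R^6\|P'\bar s\|^2+\theta^2$. Since $P'\bar s=P's$, we get $\|P'u\|^2\ge R^{-6}\ge R^2r/p$. This proves the lemma in this case.

\medskip\noindent\textbf{Step 4.}
Now suppose that $\dim U_3\le p/R^4$. The loop adds at most $2rR^{10}\le p/R^4$ dimensions, so the output has $\dim U\le4p/R^4$. Let $\Pi_{R^{10}}$ be the projector onto the complement of the output. Put
\[
v_l=\Pi_l\bar s,\qquad c_l=W^Tv_l .
\]
We claim that $\|c_l\|<\theta+3$ for some $l$.

In round $l$, the vector $\widehat c$ has mean $c_l$, and $\Pi_lg'$ is a hint for $v_l$ with variance $\nu$. By Fact~\ref{fact:var}, \eqref{eq:flat} and \eqref{eq:W},
\begin{align*}
\E\|A(\widehat c-c_l)\|_F^2&\le\sum_{j\in J}\lambda_j\big(\nu\|A_j\bar s\|^2+\nu\|A_jv_l\|^2+\nu^2\lambda_j\big)\le2\nu R^{10}p+\nu^2R^6p^2,\\
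\E\|\Pi W(\widehat c-c_l)\|^2&\le\nu\|\Pi W\|^2\big(\|W\|_F^2+\|W(v_l)\|_F^2\big)+\nu^2\sum_j\lambda_j\|A_j\bar s\|^2\le3R^{-60}.
\end{align*}
By Markov's inequality, except with probability $R^{-54}$ in each round,
\[
\|A(\widehat c-c_l)\|_F\le\sqrt r\qquad\text{and}\qquad\|\Pi A(\widehat c-c_l)\bar s\|\le1 .
\]
Here we used the identity $Wc=A(c)\bar s$.

By the first bound and \eqref{eq:inspect}, the averages of the top $r$ and of the bottom $r$ eigenvalues of $A(\widehat c)$ are both at most $\theta\|c_l\|+1$ in absolute value. All other eigenvalues lie between these two averages. The vector $v_{l+1}$ is orthogonal to the $2r$ extreme eigenvectors, so $\|A(\widehat c)v_{l+1}\|\le\theta\|c_l\|+1$. With the second bound, this gives
\[
c_l\cdot c_{l+1}=v_{l+1}^TA(c_l)\bar s\le\theta\|c_l\|+2 .
\]
If $\|c_l\|\ge\theta+3$, it follows that
\[
R^5\|v_l-v_{l+1}\|\ge\|c_l-c_{l+1}\|\ge\|c_l\|-\frac{c_l\cdot c_{l+1}}{\|c_l\|}\ge2 .
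\]
The differences $v_l-v_{l+1}$ are pairwise orthogonal, and their squared norms sum to at most $1$. So this cannot happen in all $R^{10}$ rounds, which proves the claim.

Let $v=v_l$ for such an $l$. It is orthogonal to $U_1+U_2+U_3$, so the lower bound in \eqref{eq:M} gives
\[
\E_w[(\bar s\cdot x)^2(v\cdot x)^2]=v^TMv\le5\theta^2+2(\theta+3)^2=O(1).
\]
This is unchanged if $x$ denotes the original, unprojected point, as it does from here on. Both $\bar s$ and $v$ are within $\|P_Us\|$ of $s$. Since $\|s\|\ge1/2$,
\[
\tfrac12|u\cdot x|\le|s\cdot x|\le\sqrt{|\bar s\cdot x|\,|v\cdot x|}+|(s-\bar s)\cdot x|+|(s-v)\cdot x| .
\]
Insert this into Lemma~\ref{lem:bias}. Apply H\"older's inequality to the first term and Cauchy--Schwarz to the other two. By \eqref{eq:call},
\[
C_1\eps^{3/4}\le\|e\|\le O(\eps^{3/4})+O(\sqrt\eps)\,\|P_Us\| .
\]
The implied constants do not depend on $C_1$. For large $C_1$, we conclude that $\|P_Uu\|^2\ge\sqrt\eps\ge4/R^2$. This is at least both $R^2\dim U/p$ and $R^{-6}$.

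The total failure probability is at most $(R+1)/d+R^{10}R^{-54}\le R^{-43}$.
\end{proof}

\subsection{Completing the Proof}

By Lemma~\ref{lem:locate} and \eqref{eq:budget}, each run of \textsc{Correct} completes at most $R^7$ calls, and its subspace satisfies
\[
\dim V\le\frac p{R^2}\sum_{\text{calls}}\|P_Uu\|^2\le\frac pR .
\]
Over all restarts there are at most $2R^{39}$ calls and as many norm estimates. With probability at least $1-R^{-2}$, they all succeed. Each call uses at most $R^{23}$ hints, and each hint uses at most $\sqrt pR^{82}$ trusted samples. The total is less than $\sqrt pR^{150}$. The last run returns $(\widehat\mu,V)$ with $\|P_{V^\perp}(\mu-\widehat\mu)\|=O(\rho)$. \qed

\section{Proof of Theorem~\ref{thm:lb}}\label{app:lb}

\paragraph{Clean samples.}
Let $v$ be a uniformly random unit vector and $\gamma^2=\eps/12$. Under $H_1$, a clean sample has $y\sim\cN(0,1)$ and $X\mid y\sim\cN(\gamma yv,I-vv^T/3)$. This is a Gaussian linear model with
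\[
\Sigma=I-(\tfrac13-\gamma^2)vv^T,\qquad\beta=\frac{\gamma v}{2/3+\gamma^2},\qquad\sigma\le1 .
\]
In particular, $\|\beta\|\ge\gamma$.

\paragraph{Outliers.}
Put $t=\gamma y$ and $q=\eps/2+6t^2$. We seek a measure $\pi_y$ of mass $q$ whose first three moments are
\[
-t,\qquad m_2=\tfrac13+\tfrac\eps6+t^2,\qquad-t^3 .
\]
Then $\pi_y/q$ must have mean $a=-t/q$ and variance $b^2=m_2/q-a^2$. Since $q\ge6t^2$, we have $a^2\le m_2/(2q)\le b^2\le1/\eps$. Its third central moment must be $c=-t^3/q-3ab^2-a^3$, and $|c|/b^2\le2|t|+4b$.

A distribution with these moments is supported on $a+z_1$ and $a+z_2$, where $z_1,z_2$ are the roots of $z^2-(c/b^2)z-b^2$. So $\pi_y$ exists, and its atoms are bounded by $2|t|+6/\sqrt\eps$. The distribution $\pi_y'=(\delta_t+\pi_y)/(1+q)$ has moments $0,1/3,0$.

A corrupted sample under $H_1$ is generated as follows. Draw $y$ with density $(1+q)/(1+\eps)$ relative to $\cN(0,1)$, which is valid because $\E q=\eps$. Then draw $\xi\sim\pi_y'$ and $X\sim\cN(\xi v,I-vv^T/3)$. The atom at $t$ contributes exactly the clean distribution, with weight $1/(1+\eps)\ge1-\eps$.

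Under $H_0$, the labels have the same distributions as under $H_1$, and the covariates are independent standard Gaussians. This is a contaminated instance with $\beta=0$.

\paragraph{The low-degree bound.}
Let $h_j$ be the orthonormal Hermite polynomials. For sample $i$ under $H_1$, put
\[
a_{i,j}=\E[h_j(v\cdot X_i)\mid y_i]=\frac{\E[(\xi+\mathrm i\,\cN(0,1/3))^j\mid y_i]}{\sqrt{j!}},
\]
where $\xi=\gamma y_i$ for a trusted sample. The labels are $O(1)$-subgaussian, so $\E a_{i,j}^2\le(C/\eps)^j$ for a constant $C$. For corrupted samples, $a_{i,1}=a_{i,2}=a_{i,3}=0$.

Condition on the labels, expand $f$ in the Hermite basis, and apply Cauchy--Schwarz. With $v'$ an independent copy of $v$, this gives
\[
\frac{(\E_{H_1}f-\E_{H_0}f)^2}{\mathrm{Var}_{H_0}f}\le\sum_{l=1}^D\E(v\cdot v')^l\sum_{j_1+\dots+j_{m+n}=l}\ \prod_i\E a_{i,j_i}^2 .
\]
Let $N=\max(m,n^{1/4})$ and $x=1/(2N)$. The number of nonzero terms in the inner sum is at most
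\[
x^{-l}\Big(\frac1{1-x}\Big)^m\Big(1+\frac{x^4}{1-x}\Big)^n\le e^2(2N)^l .
\]
Also $0\le\E(v\cdot v')^l\le(D/d)^{l/2}$ for $l\le D$. The whole sum is therefore at most $e^2\sum_{l\ge1}(2C\zeta)^l=O(\zeta)$. \qed

\end{document}
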